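# The Exact Worst-case Curvature of One-hidden-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hessian of the squared loss at the ground truth of a one-hidden-layer neural network (1NN) with Gaussian inputs. Zhong, Song, Jain, Bartlett and Dhillon bounded its smallest eigenvalue from below through a conditioning parameter $\lambda$ that can be exponential in the number $k$ of hidden nodes. We determine the best possible bound. If the weight vectors have norm $r$ and the weight matrix has smallest singular value at least $\sigma$, the Hessian is bounded below by the smallest eigenvalue $\rho(\sigma,r)$ of an explicit $3\times3$ matrix, whatever the width $k$ and the dimension $d$. For every activation and all but countably many $r$, this bound is *exactly* the worst case. As $\sigma\to0$, it has order $\sigma^3$ for ReLU, $\sigma^4$ for sigmoid, tanh and erf, and $\sigma^5$ for squared ReLU.

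We also find how many samples the empirical Hessian needs to reach this curvature up to a constant factor. For sigmoid, tanh and erf the answer is $\Theta(dk)$, with *no dependence on the conditioning*. For ReLU it is $dk/\sigma$ up to logarithmic factors. The upper bounds on the sample size hold for any input distribution with bounded second moments and an additive Gaussian component.

## 1 Introduction

Many recovery guarantees for neural networks have two stages. An initialization brings the weights close to the ground truth, and a local method then converges to it. The second stage is governed by the smallest eigenvalue of the Hessian at the ground truth, which we call the *curvature*. It controls the rate of gradient descent, the accuracy required of the initialization, and the sensitivity to label noise.

The standard estimate of the curvature is due to Zhong, Song, Jain, Bartlett and Dhillon [ZSJ+17]. Let $W^*\in\mathbb R^{d\times k}$ have singular values $\sigma_1\ge\dots\ge\sigma_k>0$. For output weights $\pm1$, their Lemma D.6 gives the lower bound
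$$\Omega\left(\frac{\rho(\sigma_k)}{\kappa^2\lambda}\right),\qquad \kappa=\frac{\sigma_1}{\sigma_k},\qquad \lambda=\prod_{i=1}^k\frac{\sigma_i}{\sigma_k},\tag{1}$$
where $\rho(\cdot)$ measures the nonlinearity of the activation. Their sample complexity contains the factor $dk^2\kappa^8\lambda^2$. The parameter $\lambda$ is large even for benign weights: a Gaussian matrix with $k=d/2$ has $\kappa=O(1)$ but $\lambda=e^{\Theta(k)}$.

We ask what should replace (1). *Given only the norms of the weight vectors and $\sigma_k$, how flat can the loss be at the ground truth, and how many samples does it take to see that curvature?*

We answer with the following results.

1. We extend $\rho(\sigma)$ to a function $\rho(\sigma,r)$ that also depends on the norm $r$ of a weight vector. It bounds the curvature from below with no further factor (Theorem 4.1), and no larger bound is valid (Theorem 4.2). It is positive exactly when the activation is not a polynomial of degree at most two (Theorem 3.5).
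2. We prove finite-sample bounds with the same dependence on $\sigma_k$ (Theorem 5.1). For smooth Lipschitz activations, the sample size is a constant times the number of parameters, however ill-conditioned $W^*$ is. For ReLU this is impossible (Proposition 5.2).
3. For smooth Lipschitz activations, we deduce local linear convergence of gradient descent from $O(dk)$ samples (Theorem 6.1).

For unit-norm weight vectors and $\sigma=\sigma_k\to0$, the results read as follows.

| Activation | Worst-case curvature | Sufficient number of samples |
|---|---|---|
| ReLU | $\sim\frac{\sqrt2}{15\pi}\sigma^3$ | $O(dk\,\sigma^{-1}\log(1/\sigma))$ |
| sigmoid, tanh, erf | $\sim c_\phi\,\sigma^4$ | $O(dk)$ |
| squared ReLU | $\sim\frac{7\sqrt2}{15\pi}\sigma^5$ | $O(dk\,\sigma^{-1}\log(1/\sigma))$ |

## 2 Related Work

### 2.1 Local Strong Convexity

The factor $\lambda$ in (1) comes from comparing a correlated Gaussian density on $\mathbb R^k$ with an isotropic one. It reappears in later analyses of ReLU networks [ZYWG19], of the cross-entropy loss [FCL20], and of convolutional networks [ZSD17].

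Explicit constants were known for orthonormal weights. Lemma D.4 of [ZSJ+17] treats general activations, [SYS21] prove the bound $\frac14-\frac1{2\pi}$ for ReLU, and [AF20] use symmetry to analyze the ReLU spectrum. We recover the first two bounds as the case $r=\sigma$. For the absolute-value activation, [ZGJ21] give local guarantees that are polynomial in the width and in the angular separation of the neurons.

### 2.2 Recovery Guarantees

Tensor methods and related algorithms recover full-rank 1NNs at a cost polynomial in $\kappa$ [JSA15, GLM18, BJW19]. In the same spirit, keeping finitely many Hermite degrees gives a curvature bound polynomial in $\kappa$. We therefore regard the existence of some polynomial bound as known. To our knowledge, the exact worst case is new, as is a sample bound for the curvature that is free of the conditioning. Our results are local, and we do not improve the initialization stage.

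### 2.3 Sums of Ridge Functions

Our proofs build on several earlier ideas. Isolating one ridge function by differentiating in directions that annihilate the others is classical; see [DS84]. Our orthogonality argument is a variant of the Hoeffding decomposition [Hoe48]. For jointly Gaussian variables $z_j$, [GZ22] compare the variance of $\sum_jf_j(z_j)$ with the extreme eigenvalues of the correlation matrix. In our problem each summand carries a linear factor that involves all the variables, so additional cancellations occur. The passage from anti-concentration to an empirical eigenvalue follows the small-ball method [KM15].

**Roadmap.** Section 3 sets up the problem and evaluates $\rho(\sigma,r)$ for common activations. Section 4 treats the population Hessian, Section 5 the empirical Hessian, and Section 6 gradient descent. All proofs are in the appendices.

## 3 Problem Formulation

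We observe a set $S$ of $n$ independent samples from the distribution
$$\mathcal D:\qquad x\sim\mathcal N(0,I_d),\qquad y=\sum_{j=1}^kv_j^*\,\phi(w_j^{*\top}x),$$
where $W^*=[w_1^*\cdots w_k^*]$ has rank $k\le d$. As in [ZSJ+17, Section 4], $v^*$ is known. Let $v_{\min}=\min_j|v_j^*|$. The expected risk is
$$f_{\mathcal D}(W)=\frac12\,\mathbb E\Big(\sum_jv_j^*\phi(w_j^\top x)-y\Big)^2,$$
and the empirical risk $\widehat f_S$ is the corresponding average over $S$.

For a direction $A=[a_1\cdots a_k]\in\mathbb R^{d\times k}$, put
$$F_A(x)=\sum_{j=1}^kv_j^*\,(a_j^\top x)\,\phi'(w_j^{*\top}x).$$
The residuals vanish at $W^*$, so the Hessians $H=\nabla^2f_{\mathcal D}(W^*)$ and $\widehat H=\nabla^2\widehat f_S(W^*)$ are the quadratic forms
$$H[A,A]=\mathbb E\,F_A(x)^2,\qquad \widehat H[A,A]=\frac1n\sum_{i=1}^nF_A(x_i)^2.$$
For non-smooth $\phi$ we take these formulas as definitions.

We assume the first of the following properties throughout, and the second only where stated.

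**Property 3.1.** The function $\phi$ is locally Lipschitz, and $|\phi'|$ is bounded by a polynomial.

**Property 3.2.** The function $\phi$ is $C^3$ and not affine, and $\phi',\phi'',\phi'''$ are bounded.

Sigmoid, tanh, erf, softplus and GELU satisfy both. Monotonicity is not required.

**Definition 3.3.** Let $0<\sigma\le r$ and $\eta=\sqrt{r^2-\sigma^2}$. For independent standard Gaussians $g,h$, define the following functions of $h$:
$$\alpha_q=\mathbb E_g[\phi'(\sigma g+\eta h)\,g^q],\qquad \beta_q=\mathbb E_g[\phi'(\sigma g+\eta h)^2\,g^q],$$
$$Q_0=\beta_0-\alpha_0^2-\alpha_1^2,\qquad Q_1=\beta_1-\alpha_0\alpha_1-\alpha_1\alpha_2,\qquad Q_2=\beta_2-\alpha_1^2-\alpha_2^2.$$
Then $\rho(\sigma,r)$ is the smallest eigenvalue of
$$M=\mathbb E_h\begin{pmatrix}Q_2&hQ_1&0\\ hQ_1&h^2Q_0&0\\ 0&0&Q_0\end{pmatrix}.$$

**Remark 3.4.** At $r=\sigma$, the quantities $\alpha_q,\beta_q$ are the constants of [ZSJ+17, Property 3.2], and $\rho(\sigma,\sigma)=\min\{Q_0,Q_2\}$. These are the first two of the three terms in their $\rho(\sigma)$. The third term is not needed here.

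**Theorem 3.5.** In (a)–(c), the asymptotics are as $\sigma\to0$.

(a) For ReLU, $\rho(\sigma,1)\sim\frac{\sqrt2}{15\pi}\sigma^3$. For the leaky ReLU $\max\{z,az\}$ with $0\le a<1$, the value is multiplied by $(1-a)^2$.

(b) For squared ReLU, $\rho(\sigma,1)\sim\frac{7\sqrt2}{15\pi}\sigma^5$.

(c) Under Property 3.2, $\rho(\sigma,r)\sim c_\phi(r)\,\sigma^4$, where
$$c_\phi(r)=\frac12\min\Big\{\mathbb E\,\phi'''(rh)^2,\ \min_{t\in\mathbb R}\mathbb E\big(h\phi'''(rh)+t\phi''(rh)\big)^2\Big\}>0.$$

(d) Let $P_{\ge m}$ be the projection onto Hermite degrees at least $m$. For every activation and all $\sigma\le r$,
$$\rho(\sigma,r)\ge\frac1{18}\Big(\frac\sigma r\Big)^6\min\Big\{\big\|P_{\ge2}[\phi'(rg)]\big\|^2,\ \big\|P_{\ge3}[g\phi'(rg)]\big\|^2\Big\}.$$
The exponent $6$ is attained by $\phi(z)=z^3$. Moreover, $\rho(\sigma,r)=0$ if and only if $\phi$ is a polynomial of degree at most two.

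The proof is in Appendix C.

## 4 Smallest Eigenvalue of the Population Hessian

Our first result reduces the $dk\times dk$ Hessian to a computation on one neuron.

**Theorem 4.1 (Lower bound).** For all $k\le d$, all $W^*$ and all $0<\sigma\le\sigma_k$,
$$H[A,A]\ge\sum_{j=1}^kv_j^{*2}\,\rho(\sigma,\|w_j^*\|)\,\|a_j\|^2\qquad\text{for every }A.$$

The second result shows that this reduction loses nothing in the worst case.

**Theorem 4.2 (Exact worst case).** For every activation there is a countable set $E\subset(0,\infty)$ such that, for all $r\notin E$ and $0<\sigma\le r$,
$$\inf\lambda_{\min}(H)=\rho(\sigma,r).$$
The infimum is over all $k\le d$ and all networks with $v_j^*=\pm1$, $\|w_j^*\|=r$ and $\sigma_k\ge\sigma$. For ReLU, leaky ReLU, squared ReLU, sigmoid, tanh and erf, one can take $E=\emptyset$.

The networks that approach the infimum are wide, so their $\kappa$ may be much larger than $r/\sigma$. The exponents in Theorem 3.5(a)–(c) are nevertheless also sharp in terms of $\kappa$. To see this, take orthonormal vectors $e_0,\dots,e_k$ with $k\ge2$, and consider the *equiangular network*
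$$w_j^*=\sigma e_j+\eta e_0,\qquad v_j^*=1.\tag{2}$$
It has $\sigma_k=\sigma$ and $r/\sigma\le\kappa\le\sqrt k\,r/\sigma$. After a rotation, it fits in any dimension $d\ge k$.

**Proposition 4.3.** For the network (2) with $k\ge3$, we have $\lambda_{\min}(H)\le M_{33}$, which is $O(\sigma^4)$ under Property 3.2. For $k\ge2$ and $r=1$, we have $\lambda_{\min}(H)=O(\sigma^3)$ for ReLU and $\lambda_{\min}(H)=O(\sigma^5)$ for squared ReLU.

**Remark 4.4.** Since $\sigma_k/\|w_j^*\|\ge1/\kappa$, Theorems 4.1 and 3.5(d) show that ill-conditioning costs at most a factor of order $\kappa^6$, for any activation and any width. For ReLU with $k=2$, we have $\lambda=\kappa$, and (1) has the correct order $\kappa^{-3}$. The same order remains valid for every $k$.

**Remark 4.5.** The proof of Theorem 4.1 rewrites the input so that each neuron owns an independent Gaussian variable $g_j$. All other neurons contribute terms that are affine in $g_j$, so they cannot cancel the part of neuron $j$ that is not affine in $g_j$. For Theorem 4.2, we show that large groups of additional neurons can cancel everything else.

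The proofs are in Appendix D.

## 5 Sample Complexity

Concentration in spectral norm, as used in [ZSJ+17], requires a sample size that grows as the curvature shrinks. We instead prove a version of Theorem 4.1 for truncated second moments. It needs only a Gaussian component in the input.

**Theorem 5.1.** Let the inputs be distributed as $x=x_0+\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $x_0$ is any independent random vector with $\|\mathbb E\,x_0x_0^\top\|\le B$. Suppose $0<r_-\le\|w_j^*\|\le r_+$ for all $j$. There are constants $c,C>0$, depending only on $\phi,r_-,r_+,B$, such that the following hold.

(a) Under Property 3.2, if $n\ge Cdk$, then with probability at least $1-4e^{-cn}$,
$$\widehat H\succeq c\,v_{\min}^2\,\sigma_k^4\,I.$$

(b) Let $p=1$ for ReLU or leaky ReLU, and $p=2$ for squared ReLU. If $n\ge Cdk\,\sigma_k^{-1}\log(2+\sigma_k^{-1})$, then with probability at least $1-4e^{-c\sigma_kn}$,
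$$\widehat H\succeq c\,v_{\min}^2\,\sigma_k^{2p+1}\,I.$$

Since $\widehat H$ has rank at most $n$, the sample size in (a) is optimal up to a constant. The next proposition shows that (b) is optimal up to logarithmic factors for ReLU. For squared ReLU it shows this only when $k$ is proportional to $d$.

**Proposition 5.2.** Consider the network (2) with $r=1$, $\sigma\le1/2$ and Gaussian inputs. There is an absolute constant $c>0$ such that $\widehat H$ is singular with probability at least $1/2$ in each of these cases:

- $\phi$ is ReLU and $n\le c\,dk/(\sigma\sqrt{\log k})$;
- $\phi$ is squared ReLU and $n\le c\,k^2/(\sigma\sqrt{\log k})$.

The proofs are in Appendix E.

## 6 Local Convergence

We return to Gaussian inputs and apply Theorem 5.1(a) to gradient descent.

**Theorem 6.1.** Assume Property 3.2, $v_j^*=\pm1$ and $0<r_-\le\|w_j^*\|\le r_+$. There are constants $c,C>0$, depending only on $\phi,r_-,r_+$, with the following property. Let $n\ge Cdk$, and write $\widetilde W=W-\frac1{Ck}\nabla\widehat f_S(W)$. Then
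$$\|\widetilde W-W^*\|_F^2\le\Big(1-\frac{c\,\sigma_k^4}k\Big)\|W-W^*\|_F^2$$
holds with probability at least $1-Ce^{-c\sqrt n}$

(a) for any fixed $W$ with $\|W-W^*\|_F\le c\,\sigma_k^2$;

(b) simultaneously for all $W$ with $\|W-W^*\|_F\le c\,\sigma_k^2\min\{1,\sqrt n/d\}$.

Part (a) applies to the resampling scheme of [ZSJ+17], with a radius that depends on neither $d$ nor $k$. Part (b) lets one sample be reused in all iterations, so the sample size does not depend on the target precision. The proof is in Appendix F.

## 7 Conclusion

The worst-case curvature of a full-rank 1NN is the smallest eigenvalue of a $3\times3$ matrix attached to a single neuron. The product $\lambda$ of singular value ratios plays no role in it. The formula also separates two effects of ill-conditioning. As $\sigma_k\to0$, ReLU keeps more curvature than sigmoid, but it needs a growing number of samples to reveal that curvature, while sigmoid does not. We leave open whether an efficient initialization can also have a sample complexity that is free of the conditioning.

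## References

[AF20] Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. *NeurIPS*, 2020.

[AS93] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

[BJW19] A. Bakshi, R. Jayaram and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.

[DS84] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.

[FCL20] H. Fu, Y. Chi and Y. Liang. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. *IEEE Trans. Signal Processing*, 2020. arXiv:1802.06463.

[GLM18] R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.

[GZ22] Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 2022.

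[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[JSA15] M. Janzamin, H. Sedghi and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[KM15] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[SYS21] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021. arXiv:2006.01005.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZGJ21] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

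[ZSD17] K. Zhong, Z. Song and I. S. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440.

[ZSJ+17] K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017. arXiv:1706.03175.

[ZYWG19] X. Zhang, Y. Yu, L. Wang and Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. *AISTATS*, 2019. arXiv:1806.07808.

## A Notation

We write $\psi=\phi'$ and $s\wedge t=\min\{s,t\}$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The standard Gaussian density and distribution function are $\gamma$ and $\Phi$, and $\mathrm{He}_m$ is the monic Hermite polynomial of degree $m$. The constants $c,C>0$ may change from line to line.

Let $g,h,h'$ be independent standard Gaussians. For $b\in\mathbb R^3$, put
$$G_b=(b_1g+b_2h+b_3h')\,\psi(\sigma g+\eta h).$$
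The orthogonal projection
$$\Pi G=G-\mathbb E_g[G]-g\,\mathbb E_g[gG]$$
removes the part of $G$ that is affine in $g$.

Replacing $a_j$ by $v_j^*a_j$ reduces all statements about $H$ and $\widehat H$ to the case $v_j^*=1$. We make this reduction in Appendices D and E, and write
$$F_A=\sum_jF_j,\qquad F_j=(a_j^\top x)\,\psi(w_j^{*\top}x).$$

## B Preliminaries

### B.1 Useful Facts

**Fact B.1** (Hypercontractivity [OD14, Chapter 10]). Let $\epsilon_1,\dots,\epsilon_m$ be independent variables, each taking three values with probabilities at least $1/10$. If $F$ is a sum of functions that each depend on at most two of them, then $\mathbb EF^4\le C(\mathbb EF^2)^2$ for an absolute constant $C$.

**Fact B.2** (Relative deviations [AS93]). Let $\mathcal C$ be a class of sets with growth function $s_{\mathcal C}$, and let $\widehat P$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-4s_{\mathcal C}(2n)e^{-n\varepsilon^2/4}$, every $U\in\mathcal C$ satisfies
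$$\widehat P(U)\ge P(U)-\varepsilon\sqrt{P(U)}\ge\tfrac12P(U)-\tfrac12\varepsilon^2.$$

**Fact B.3** (Chevet's inequality and Gaussian concentration [Ver18]). Let $X\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and let $q\in\{2,4\}$. With probability at least $1-e^{-n^{2/q}/2}$,
$$\max_{\|u\|_2=1}\|Xu\|_q\le C(\sqrt d+n^{1/q}).$$

### B.2 Three Elementary Lemmas

**Lemma B.4.** For every $b\in\mathbb R^3$, we have $\|\Pi G_b\|^2=b^\top Mb$.

*Proof.* Put $\zeta=b_2h+b_3h'$. Then
$$\mathbb E_g[G_b^2]=b_1^2\beta_2+2b_1\zeta\beta_1+\zeta^2\beta_0,\qquad \mathbb E_g[G_b]=b_1\alpha_1+\zeta\alpha_0,\qquad \mathbb E_g[gG_b]=b_1\alpha_2+\zeta\alpha_1.$$
Hence $\mathbb E_g(\Pi G_b)^2=b_1^2Q_2+2b_1\zeta Q_1+\zeta^2Q_0$. Now average over $h$ and $h'$. ∎

**Lemma B.5.** Let $g_1,\dots,g_k,x'$ be independent, with each $g_j$ real and of finite variance. Let $\Pi_j$ be the orthogonal projection that removes the best affine approximation in $g_j$, the other variables being fixed. Suppose each $F_j\in L^2$ is affine in $g_l$ for every $l\ne j$. Then
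$$\Big\|\sum_jF_j\Big\|^2\ge\sum_j\|\Pi_jF_j\|^2.$$

*Proof.* Let $F=\sum_jF_j$. The projections act on different variables, so they commute. Also $\Pi_lF_j=0$ for $l\ne j$. Therefore $\Pi_jF=\Pi_jF_j$, and for $l\ne j$,
$$\langle\Pi_jF,\Pi_lF\rangle=\langle\Pi_j\Pi_lF_j,F\rangle=0.$$
Thus $G=\sum_j\Pi_jF$ satisfies $\langle F,G\rangle=\|G\|^2=\sum_j\|\Pi_jF_j\|^2$. Cauchy–Schwarz gives $\|F\|\ge\|G\|$. ∎

**Lemma B.6.** Let $0<\sigma\le\sigma_k$. A standard Gaussian $x\in\mathbb R^d$ can be realized as $x=L\mathbf g+x'$, where $\mathbf g=(g_1,\dots,g_k)\sim\mathcal N(0,I_k)$, the vector $x'$ is an independent centered Gaussian, and
$$w_j^{*\top}x=\sigma g_j+w_j^{*\top}x'\qquad\text{for all }j.$$

*Proof.* Take $L=\sigma W^*(W^{*\top}W^*)^{-1}$. Then $W^{*\top}L=\sigma I$ and $\|L\|=\sigma/\sigma_k\le1$. We may therefore take $x'\sim\mathcal N(0,I-LL^\top)$. ∎

## C Properties of Activation Functions

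This appendix proves Theorem 3.5.

### C.1 ReLU and Squared ReLU

Let $r=1$ and $u=\eta h/\sigma$. If $Q$ has Gaussian decay, dominated convergence gives
$$\sigma^{-(q+1)}\,\mathbb E_h[h^qQ(u)]\longrightarrow\frac1{\sqrt{2\pi}}\int u^qQ(u)\,du.\tag{3}$$
Write $I[Q]=\sqrt\pi\int Q(u)\,du$. Gaussian integration and integration by parts give the following values.

| $q$ | $I[u^q\gamma^2]$ | $I[u^{q+1}\gamma(2\Phi-1)]$ | $I[u^q\Phi(1-\Phi)]$ |
|---|---|---|---|
| $0$ | $1/2$ | $1$ | $1$ |
| $2$ | $1/4$ | $5/2$ | $5/6$ |
| $4$ | $3/8$ | $43/4$ | $43/20$ |

*Proof of (a).* Here $\psi(\sigma g+\eta h)=\mathbf 1\{g>-u\}$. As functions of $u$, we have $\alpha_0=\Phi$, $\alpha_1=\gamma$, $\alpha_2=\Phi-u\gamma$ and $\beta_q=\alpha_q$. Therefore
$$\begin{aligned}Q_0&=\Phi(1-\Phi)-\gamma^2,\\ Q_1&=u\gamma^2-\gamma(2\Phi-1),\\ Q_2&=\Phi(1-\Phi)+u\gamma(2\Phi-1)-(1+u^2)\gamma^2.\end{aligned}$$
The table gives
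$$I[Q_2]=\tfrac54,\qquad I[uQ_1]=-\tfrac34,\qquad I[u^2Q_0]=\tfrac7{12},\qquad I[Q_0]=\tfrac12.$$
By (3), $M_{11}$ and $M_{33}$ have order $\sigma$, $M_{12}$ has order $\sigma^2$, and $M_{22}$ has order $\sigma^3$. Hence
$$\rho(\sigma,1)\sim M_{22}-\frac{M_{12}^2}{M_{11}}\sim\frac{\sigma^3}{\sqrt2\,\pi}\Big(\frac7{12}-\frac9{20}\Big)=\frac{\sqrt2}{15\pi}\sigma^3.$$
Adding a constant to $\psi$ does not change $\Pi G_b$, which gives the leaky case. ∎

*Proof of (b).* Here $\psi(\sigma g+\eta h)=2\sigma(g+u)_+$, so $Q_i=4\sigma^2\overline Q_i(u)$ for fixed functions $\overline Q_i$. Direct integration gives
$$\overline Q_0=(1+u^2)\Phi(1-\Phi)-u\gamma(2\Phi-1)-\gamma^2.$$
Thus $I[\overline Q_0]=\frac13$ and
$$I[u^2\overline Q_0]=\tfrac56+\tfrac{43}{20}-\tfrac52-\tfrac14=\tfrac7{30}.$$
The function $\overline Q_2(u)=\mathbb E_g\big(\Pi[g(g+u)_+]\big)^2$ is bounded. It tends to $2$ as $u\to+\infty$ and to $0$ as $u\to-\infty$, so $M_{11}\sim4\sigma^2$.

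Cauchy–Schwarz gives $\overline Q_1^{\,2}\le\overline Q_0\overline Q_2$, so $\overline Q_1$ has Gaussian decay. By (3), $M_{12}=O(\sigma^4)$ and $M_{33}$ has order $\sigma^3$. Since $M_{12}^2/M_{11}=O(\sigma^6)$,
$$\rho(\sigma,1)\sim M_{22}\sim\frac{4\sigma^5}{\sqrt2\,\pi}\cdot\frac7{30}=\frac{7\sqrt2}{15\pi}\sigma^5.\qquad∎$$

### C.2 Smooth Activations

**Claim C.1.** Under Property 3.2, the functions $\phi''$, $\phi'''$ and $z\phi'''$ are linearly independent.

*Proof.* Suppose $t_1\phi''+(t_2+t_3z)\phi'''=0$ with $t\ne0$. Since $\phi''\not\equiv0$, we have $(t_2,t_3)\ne0$.

If $t_3=0$, then $\phi''$ is a nonzero multiple of $e^{az}$ for some real $a$. This contradicts the boundedness of $\phi'$.

If $t_3\ne0$, then $\phi''=c_\pm|z-z_*|^a$ on the two sides of $z_*=-t_2/t_3$, with $c_+,c_-$ not both zero. Continuity forces $a\ge0$, and again $\phi'$ is unbounded. ∎

*Proof of (c).* Fix $(t,b_2,b_3)$ and take $b=(\sigma t,b_2,b_3)$. By Taylor's formula in $g$ and dominated convergence, $G_b$ equals a function affine in $g$, plus
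$$\sigma^2g^2\Big(t\phi''(rh)+\tfrac12(b_2h+b_3h')\phi'''(rh)\Big),$$
plus an error that is $o(\sigma^2)$ in $L^2$. Since $\|\Pi g^2\|^2=2$, Lemma B.4 gives
$$\sigma^{-4}\,b^\top Mb\longrightarrow\tfrac12\,\mathbb E\big(2t\phi''(rh)+b_2h\phi'''(rh)\big)^2+\tfrac12\,b_3^2\,\mathbb E\,\phi'''(rh)^2.$$
This is convergence of quadratic forms in three variables, and the limit is positive definite by Claim C.1. The minima subject to $\sigma^2t^2+b_2^2+b_3^2=1$ therefore converge to the minimum of the limit subject to $b_2^2+b_3^2=1$. That minimum is $c_\phi(r)$. ∎

### C.3 General Activations

*Proof of (d).* Put $s=\sigma/r$, $\overline w=(s,\sqrt{1-s^2},0)$ and $\zeta=(g,h,h')$. Let $z=\overline w^\top\zeta$. Write a unit vector $b$ as $b_\parallel\overline w+b_\perp$ with $b_\perp\perp\overline w$. Then
$$G_b=b_\parallel\,z\psi(rz)+(b_\perp^\top\zeta)\,\psi(rz),$$
and so
$$\|P_{\ge3}G_b\|^2=b_\parallel^2\,\big\|P_{\ge3}[z\psi(rz)]\big\|^2+\|b_\perp\|^2\,\big\|P_{\ge2}[\psi(rz)]\big\|^2.$$
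The projection $\Pi$ preserves Hermite degree. It therefore suffices to show that, in each degree $m\ge3$, it retains at least a fraction $s^6/18$ of the squared norm of $G_b$.

Identify Hermite degree $m$ isometrically with the symmetric tensors of order $m$ on $\mathbb R^3$. The component of $G_b$ is $\mathrm{sym}(a\otimes\overline w^{\otimes(m-1)})$ for some vector $a$. The projection $\Pi$ retains the entries with at least two indices equal to $1$.

Fix the last $m-3$ indices. The resulting slice has the form $T=\mathrm{sym}(a'\otimes\overline w\otimes\overline w)$. Its retained squared norm is at least $N^2=T_{111}^2+3T_{112}^2+3T_{113}^2$, where
$$T_{111}=a_1's^2,\qquad 3T_{112}=a_2's^2+2a_1's\sqrt{1-s^2},\qquad 3T_{113}=a_3's^2.$$
Thus $|a_1'|\le N/s^2$, $|a_3'|\le\sqrt3N/s^2$ and $|a_2'|\le(2+\sqrt3)N/s^3$. It follows that $\|T\|_F^2\le\|a'\|^2\le18N^2/s^6$. Summing over the slices proves the inequality.

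For $\phi(z)=z^3$, only degree three contributes to $\Pi G_b$, and $a'$ is a fixed multiple of $b$. The choice $b=(-s/(2\sqrt{1-s^2}),1,0)$ gives $N=O(s^3)$, so the exponent is attained.

If either norm in (d) vanishes, then $\psi$ is affine almost everywhere. For the second norm, this uses the local boundedness of $\psi$. Conversely, if $\psi$ is affine, then $Q_0=0$ and so $\rho(\sigma,r)=0$. ∎

## D The Population Hessian

### D.1 Lower Bound

*Proof of Theorem 4.1.* Realize $x$ as in Lemma B.6. The factor $\psi(w_j^{*\top}x)$ does not involve $g_l$ for $l\ne j$, so $F_j$ is affine in these variables. By Lemma B.5,
$$H[A,A]\ge\sum_j\|\Pi_jF_j\|^2.$$

Fix $j$ and put $r=\|w_j^*\|$. The variable $w_j^{*\top}x'$ has variance $r^2-\sigma^2$, so we can write $w_j^{*\top}x=\sigma g_j+\eta h$. Next, $a_j^\top x$ is a multiple of $g_j$ plus a centered Gaussian that depends only on the other variables. Regressing that Gaussian on $h$ gives
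$$a_j^\top x=b_1g_j+b_2h+b_3h',\qquad\|b\|^2=\mathrm{Var}(a_j^\top x)=\|a_j\|^2,\tag{4}$$
where $g_j,h,h'$ are independent standard Gaussians. If $\eta$ or $b_3$ vanishes, the corresponding variable is an auxiliary independent one.

So $F_j$ is a copy of $G_b$, and $\Pi_j$ acts on it as $\Pi$. Lemma B.4 gives $\|\Pi_jF_j\|^2=b^\top Mb\ge\rho(\sigma,r)\|a_j\|^2$. ∎

### D.2 Equiangular Networks

*Proof of Proposition 4.3.* Put $g_j=e_j^\top x$, $h=e_0^\top x$ and $z_j=\sigma g_j+\eta h$.

For $j=1,2,3$, take $a_j=e_{j+1}-e_{j-1}$, with indices cyclic in $\{1,2,3\}$. Set the other $a_j$ to zero. Expand
$$\psi(z_j)=\alpha_0+\alpha_1g_j+\Pi_j\psi(z_j).$$
Both $\sum_j(g_{j+1}-g_{j-1})$ and $\sum_j(g_{j+1}-g_{j-1})g_j$ vanish. Hence $F_A=\sum_j(g_{j+1}-g_{j-1})\,\Pi_j\psi(z_j)$. The three terms are orthogonal, so $H[A,A]=6M_{33}$, while $\|A\|_F^2=6$. Under Property 3.2, Appendix C.2 gives $M_{33}=O(\sigma^4)$.

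For the remaining claims, let $r=1$ and $\sigma\le1/2$, and use only the first two neurons. Put $D=\mathbf 1\{z_1>0\}-\mathbf 1\{z_2>0\}$.

- For ReLU, take $a_1=-a_2=w_1^*$. Then $F_A=z_1D$.
- For squared ReLU, take $a_1=w_2^*$ and $a_2=-w_1^*$. Then $F_A=2z_1z_2D$.

If $D\ne0$, then $|z_1|,|z_2|\le\sigma|g_1-g_2|$. Given $g_1$ and $g_2$, this event has probability at most $\sigma|g_1-g_2|$. So $\mathbb EF_A^2$ is $O(\sigma^3)$ in the first case and $O(\sigma^5)$ in the second. ∎

### D.3 Matching Upper Bound

We first identify the exceptional set. Put
$$c_m(r)=\mathbb E[\psi(rg)\,\mathrm{He}_m(g)],\qquad\mathcal M(r)=\{m\ge0:c_m(r)\ne0\}.$$
Call $r$ *regular* if $m+2\in\mathcal M(r)$ implies $m\in\mathcal M(r)$ for all $m\ge0$.

**Claim D.1.** All but countably many $r>0$ are regular. For the six activations named in Theorem 4.2, every $r$ is regular.

*Proof.* Let $\gamma_r$ be the density of $\mathcal N(0,r^2)$. The function
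$$\theta_m(r)=r^{-m}c_m(r)=(-1)^m\int\psi(z)\,\gamma_r^{(m)}(z)\,dz$$
is real analytic on $(0,\infty)$. The heat equation $\partial_r\gamma_r=r\gamma_r''$ gives $\theta_m'=r\theta_{m+2}$. So $\theta_m\equiv0$ implies $\theta_{m+2}\equiv0$. An irregular $r$ must therefore be a zero of some $\theta_m\not\equiv0$, and there are only countably many such zeros.

For homogeneous activations, $\mathcal M(r)$ does not depend on $r$, so every $r$ is regular. For sigmoid, tanh and erf, $\psi$ is even and has a positive Fourier transform. The formula
$$\theta_m(r)=\frac1{2\pi}\int(i\omega)^m\,\widehat\psi(\omega)\,e^{-r^2\omega^2/2}\,d\omega$$
then shows that $\mathcal M(r)$ consists of all even $m\ge0$. ∎

Now identify $(g,h,h')$ with the input coordinates $(x_1,x_2,x_3)$. For $u\in\mathrm{span}(e_2,e_3)$ with $\|u\|\le\eta$, define
$$\overline\psi_u(x)=\mathbb E_{z\sim\mathcal N(0,1)}\,\psi\Big(u^\top x+\sqrt{r^2-\|u\|^2}\,z\Big).$$
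Let $\mathcal V$ be the closed linear span in $L^2$ of the constant $c_1(r)$ and of all functions $(a^\top x)\,\overline\psi_u(x)$ with $a\in\mathbb R^3$. We will see that groups of additional neurons can approximate every element of $\mathcal V$.

**Lemma D.2.** If $r$ is regular and $\sigma<r$, then $G_b-\Pi G_b\in\mathcal V$ for every $b\in\mathbb R^3$.

*Proof.* Write $\mathcal M=\mathcal M(r)$. Let $e$ be a unit vector in $\mathrm{span}(e_2,e_3)$. For $|t|\le\eta$, Mehler's formula gives
$$(a^\top x)\,\overline\psi_{te}(x)=\sum_{m\ge0}\frac{c_m(r)}{m!}\Big(\frac tr\Big)^m(a^\top x)\,\mathrm{He}_m(e^\top x).$$
This power series converges in $L^2$ for $|t|<r$, because $|c_m(r)|=O(\sqrt{m!})$ and $\|(a^\top x)\mathrm{He}_m(e^\top x)\|=O(\sqrt{(m+1)!})$. Since $\eta>0$ and $\mathcal V$ is closed, each coefficient lies in $\mathcal V$. Thus $(a^\top x)\mathrm{He}_m(e^\top x)\in\mathcal V$ for all $m\in\mathcal M$.

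The power $z^m$ is a linear combination of $\mathrm{He}_m,\mathrm{He}_{m-2},\dots$. By regularity, $(a^\top x)(e^\top x)^m\in\mathcal V$ for all $m\in\mathcal M$. As $e$ varies, the powers $(e^\top x)^m$ span the homogeneous polynomials of degree $m$ in $(x_2,x_3)$. Hence $\mathcal V$ contains:

- every monomial in $(x_1,x_2,x_3)$ whose total degree lies in $\mathcal M+1$ and whose degree in $x_1$ is at most one;
- the constants, if $1\in\mathcal M$.

Multiplication by a linear form shifts Hermite degrees by $\pm1$. So each nonzero Hermite component of $G_b-\Pi G_b$ has degree $m\pm1$ for some $m\in\mathcal M$. Such a component is a polynomial that is affine in $x_1$. Its monomials have degrees at most $m+1$, of the same parity as $m+1$.

By regularity, each of these degrees lies in $\mathcal M+1$, unless it is zero. In that case $m$ is odd, and so $1\in\mathcal M$. Every Hermite component therefore lies in $\mathcal V$, and so does their sum. ∎

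*Proof of Theorem 4.2.* Theorem 4.1 shows that the infimum is at least $\rho(\sigma,r)$. Let $E$ be the set of irregular $r$, and fix $r\notin E$.

Let $b$ be any unit vector with $G_b-\Pi G_b\in\mathcal V$. We show that the infimum is at most $b^\top Mb$. Given $\varepsilon>0$, choose a finite sum
$$G^\circ=t\,c_1(r)+\sum_{i=1}^m(a^{(i)\top}x)\,\overline\psi_{u_i}(x)\qquad\text{with}\qquad\|G_b-\Pi G_b-G^\circ\|\le\varepsilon.$$
For a large integer $N$, we build a network and a direction $A$ as follows. Each occurrence of $e_{\rm new}$ in a weight vector denotes a fresh coordinate vector, used by that neuron only.

1. One neuron has weight $\sigma e_1+\eta e_2$ and direction $b$.
2. For each $i$, there are $N$ neurons with weights $u_i+\sqrt{r^2-\|u_i\|^2}\,e_{\rm new}$ and direction $-a^{(i)}/N$.
3. There are $N$ neurons with weights $r\,e_{\rm new}$. Each has direction $-t\,e_{\rm new}/N$, with its own $e_{\rm new}$.

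All weights have norm $r$. The rows of $W^*$ indexed by $e_1$ and the fresh coordinates form a diagonal $k\times k$ matrix with entries at least $\sigma$. Hence $\sigma_k\ge\sigma$.

The first neuron contributes $G_b$ to $F_A$. Given $(x_1,x_2,x_3)$, each group contributes an average of $N$ independent terms, and the conditional means add up to $-G^\circ$. Therefore
$$\|F_A-\Pi G_b\|\le\varepsilon+O(N^{-1/2}).$$
Since $\|A\|_F\ge1$, we have $\lambda_{\min}(H)\le\|F_A\|^2$. Letting $N\to\infty$ and then $\varepsilon\to0$ bounds the infimum by $\|\Pi G_b\|^2=b^\top Mb$.

If $\sigma<r$, Lemma D.2 allows us to take for $b$ a bottom eigenvector of $M$, which finishes the proof in this case.

If $\sigma=r$, then $M$ is diagonal and $M_{22}=M_{33}$. Proposition 4.3 bounds the infimum by $M_{33}$. For $b=e_1$,
$$G_b-\Pi G_b=c_1(r)+\big(c_0(r)+c_2(r)\big)x_1.$$
The space $\mathcal V$ contains $c_1(r)$ and $c_0(r)x_1$. By regularity, $c_0(r)=0$ implies $c_2(r)=0$, so the displayed function lies in $\mathcal V$. The infimum is therefore also at most $M_{11}$. ∎

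## E The Empirical Hessian

Throughout Sections E.1–E.3, the inputs are as in Theorem 5.1 and $0<\sigma\le\sigma_k$. Apply Lemma B.6 to $\xi$, and absorb $x_0$ into $x'$. Then $x=L\mathbf g+x'$ with $x'$ independent of $\mathbf g$, and $F_j$ is still jointly affine in $(g_l)_{l\ne j}$.

Let $\Delta_j$ be the second difference in the variable $g_j$:
$$\Delta_jF=F|_{g_j+1}-2F+F|_{g_j-1}.$$
For $a_j\ne0$, define
$$Y_j=\mathbf 1\{|g_j|<\tfrac12\}\,\frac{\Delta_jF_j}{\|a_j\|}.$$
Neurons with $a_j=0$ are omitted from the sums below.

### E.1 Reduction to One Neuron

**Lemma E.1.** There is an absolute constant $c>0$ such that, for every activation, every $T>0$ and every $A$ with $\|A\|_F=1$,
$$\mathbb E[F_A^2\wedge T]\ge c\sum_j\|a_j\|^2\,\mathbb E[Y_j^2\wedge T].$$

*Proof.* Let $J=\{j:|g_j|<3/2\}$. For $j\in J$, write $g_j=g_j^\circ+\epsilon_j$ with $|g_j^\circ|<1/2$ and $\epsilon_j\in\{-1,0,1\}$, which is possible almost surely. Let $\mathcal G$ be the $\sigma$-field generated by $x'$, $J$, $(g_j^\circ)_{j\in J}$ and $(g_j)_{j\notin J}$.

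Given $\mathcal G$, the $\epsilon_j$ are independent. Each takes each of its three values with probability at least $e^{-9/8}/3>1/10$. Moreover, $F_A$ is a sum of functions of at most two of them. Put $V=\mathbb E[F_A^2\mid\mathcal G]$. Fact B.1 and the Paley–Zygmund inequality give $\Pr[F_A^2\ge V/2\mid\mathcal G]\ge c$. Hence
$$\mathbb E[F_A^2\wedge T\mid\mathcal G]\ge c\,(V\wedge T).\tag{5}$$

To bound $V$, note that for any function $f$ on $\{-1,0,1\}$ and any affine $\ell$, Cauchy–Schwarz gives
$$\big(f(1)-2f(0)+f(-1)\big)^2\le6\sum_{\epsilon\in\{-1,0,1\}}\big(f(\epsilon)-\ell(\epsilon)\big)^2\le60\,\mathbb E\big[(f(\epsilon_j)-\ell(\epsilon_j))^2\mid\mathcal G\big].$$
Apply Lemma B.5 conditionally on $\mathcal G$, and use this inequality in each variable $\epsilon_j$ with $j\in J$. Since $Y_j$ vanishes unless $j\in J$ and $\epsilon_j=0$, we obtain
$$V\ge\frac1{60}\,\mathbb E\Big[\sum_j\|a_j\|^2Y_j^2\ \Big|\ \mathcal G\Big].$$
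The map $t\mapsto t\wedge T$ is concave and $\sum_j\|a_j\|^2=1$. Jensen's inequality gives
$$V\wedge T\ge\frac1{60}\sum_j\|a_j\|^2\,\mathbb E[Y_j^2\wedge T\mid\mathcal G].$$
Combine this with (5) and take expectations. ∎

### E.2 Bounds for One Neuron

**Lemma E.2.** There are $\sigma_0,c>0$, depending only on $\phi,r_-,r_+,B$, such that for $\sigma\le\sigma_0$:

(a) under Property 3.2, $\mathbb E[Y_j^2\wedge\sigma^4]\ge c\,\sigma^4$;

(b) for the activations in Theorem 5.1(b), $\mathbb E[Y_j^2\wedge\sigma^{2p}]\ge c\,\sigma^{2p+1}$.

*Proof.* Put $z_0=w_j^{*\top}x_0$ and $b_0=a_j^\top x_0/\|a_j\|$. By Markov's inequality, $|z_0|\le r_+\sqrt{2B}$ with probability at least $1/2$. Condition on such an $x_0$. By (4), $Y_j$ is distributed as
$$Y=\mathbf 1\{|g|<\tfrac12\}\,\big[(b_0+b_1g+b_2h+b_3h')\,\delta_2+b_1\delta_1\big],$$
where $(b_1,b_2,b_3)$ is a unit vector, $z=z_0+\sigma g+\eta h$, and
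$$\delta_1=\psi(z+\sigma)-\psi(z-\sigma),\qquad\delta_2=\psi(z+\sigma)-2\psi(z)+\psi(z-\sigma).$$
We prove the bounds uniformly in $z_0$, in $r\in[r_-,r_+]$ and in $b_0,\dots,b_3$.

(a) Suppose the bound fails. Then there is a sequence of parameters with $\sigma\to0$ and $\mathbb E[(Y/\sigma^2)^2\wedge1]\to0$. Let
$$K=\|(b_0,\ b_1/\sigma,\ b_2,\ b_3)\|\ge1.$$
Pass to a subsequence along which $r$ and $z_0$ converge and $(b_0,b_1/\sigma,b_2,b_3)/K$ converges to a unit vector $(t_0,t_1,t_2,t_3)$. Then $Y/(K\sigma^2)$ converges pointwise to
$$\mathbf 1\{|g|<\tfrac12\}\,\big[(t_0+t_2h+t_3h')\,\phi'''(z_0+rh)+2t_1\,\phi''(z_0+rh)\big].$$
By bounded convergence, this limit vanishes almost surely. The bracket is continuous, so it vanishes identically. Claim C.1 forces $t_3=0$ and then $t_0=t_1=t_2=0$, a contradiction.

(b) Adding a constant to $\psi$ leaves $Y$ unchanged, so it suffices to treat $\phi(z)=z_+^p$. Take $\sigma_0\le r_-/2$, and put $u=z/\sigma$. The vector $(g,u,h')$ has density at least $c\sigma$ on the box
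$$|g|<\tfrac12,\qquad-\tfrac12<u<0,\qquad|h'|<1.$$
On this box, $\psi(z)=\psi(z-\sigma)=0$ and $\psi(z+\sigma)\ge\sigma^{p-1}$. Hence
$$|Y|\ge\sigma^{p-1}\,|b_0+b_1+b_1g+b_2h+b_3h'|.$$
Substitute $h=(\sigma u-\sigma g-z_0)/\eta$. The expression inside the absolute value becomes an affine function of $(g,u,h')$ with gradient
$$(b_1-\sigma b_2/\eta,\ \ \sigma b_2/\eta,\ \ b_3).$$
This gradient has norm at least $c\sigma$. The affine function therefore has absolute value at least $c\sigma$ on half the volume of the box. So $\Pr[|Y|\ge c\sigma^p]\ge c\sigma$, which proves (b). ∎

### E.3 Uniformity over Directions

*Proof of Theorem 5.1.* Take $\sigma=\min\{\sigma_k,\sigma_0\}$. Since $\sigma_k\le r_+$, we have $c\,\sigma_k\le\sigma\le\sigma_k$. By Lemmas E.1 and E.2, every $A$ with $\|A\|_F=1$ satisfies
$$\int_0^1\Pr[F_A^2>tT]\,dt=\frac{\mathbb E[F_A^2\wedge T]}T\ge\delta,$$
where $(T,\delta)=(\sigma^4,c)$ in case (a) and $(T,\delta)=(\sigma^{2p},c\sigma)$ in case (b).

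The function $F_A(x)$ is linear in $A\in\mathbb R^{dk}$. Each set $\{F_A^2>tT\}$ is therefore the preimage, under a fixed feature map, of a union of two halfspaces in $\mathbb R^{dk}$. By Sauer's lemma, the class of these sets satisfies
$$s_{\mathcal C}(2n)\le\Big(\frac{2en}{dk+1}\Big)^{2(dk+1)}.$$
If $n\ge Cdk\,\delta^{-1}\log(2/\delta)$, this is at most $e^{n\delta/16}$.

Apply Fact B.2 with $\varepsilon^2=\delta/2$. With probability at least $1-4e^{-n\delta/16}$, every $A$ with $\|A\|_F=1$ satisfies
$$\widehat H[A,A]\ge T\int_0^1\widehat P(F_A^2>tT)\,dt\ge T\Big(\frac\delta2-\frac\delta4\Big)=\frac{T\delta}4.$$
Substituting the two values of $(T,\delta)$ gives (a) and (b). ∎

### E.4 Lower Bound on the Sample Size

*Proof of Proposition 5.2.* Call a sample *mixed* if the numbers $w_j^{*\top}x=\sigma g_j+\eta h$ do not all have the same sign. This requires $\eta|h|\le\sigma\max_j|g_j|$, which has probability at most $C\sigma\sqrt{\log k}$.

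In each case there is a subspace of directions $A$ for which $F_A$ vanishes on all unmixed samples.

- For ReLU, take $\sum_ja_j=0$. This subspace has dimension $d(k-1)$.
- For squared ReLU, take $A=W^*\Omega$ with $\Omega$ antisymmetric. Then $\sum_j(a_j^\top x)(w_j^{*\top}x)=0$, and the subspace has dimension $\binom k2$.

Each mixed sample imposes one linear condition on $A$. So $\widehat H$ is singular whenever the number of mixed samples is smaller than the dimension of the subspace. By Markov's inequality, this has probability at least $1/2$ under the stated bounds on $n$. ∎

## F Local Convergence of Gradient Descent

*Proof of Theorem 6.1.* Let $R(W)\in\mathbb R^n$ be the vector of residuals divided by $\sqrt n$, and let $J(W)$ be its Jacobian. Then
$$\nabla\widehat f_S(W)=J(W)^\top R(W),\qquad\widehat H=J(W^*)^\top J(W^*).$$
We work on the event of Theorem 5.1(a), so $\widehat H\succeq\mu I$ with $\mu$ a constant multiple of $\sigma_k^4$. By Cauchy–Schwarz, the boundedness of $\phi'$ and Fact B.3 with $q=2$, we may also assume that $\|J(W)\|^2\le M_0$ for all $W$, where $M_0$ is a constant multiple of $k$.

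Put $Z=W-W^*$, with columns $z_j$, and define
$$e(Z)=\Big(\frac1n\sum_{i=1}^n\|Z^\top x_i\|^4\Big)^{1/2}.$$
Taylor's formula, applied at $W^*$ and at $W$, gives
$$\|R(W)-J(W^*)Z\|,\ \ \|R(W)-J(W)Z\|\ \le\ \tfrac12\|\phi''\|_\infty\,e(Z).\tag{6}$$

For (a), $Z$ is fixed. The quantity $(\sum_i\|Z^\top x_i\|^4)^{1/4}$ is a $\|Z\|_F$-Lipschitz function of the sample, with mean at most $(3n)^{1/4}\|Z\|_F$. By Gaussian concentration, $e(Z)\le C\|Z\|_F^2$ with probability at least $1-e^{-\sqrt n/2}$.

For (b), let $X$ be the matrix with rows $x_i^\top$. Minkowski's inequality and Fact B.3 with $q=4$ give, with the same probability and for all $Z$ simultaneously,
$$e(Z)\le n^{-1/2}\sum_j\|Xz_j\|_4^2\le C\big(1+d/\sqrt n\big)\|Z\|_F^2.$$

In both cases, the stated radius makes the right side of (6) at most $\frac13\sqrt\mu\,\|Z\|_F$. Writing $R=R(W)$, we obtain
$$\|R\|\ge\tfrac23\sqrt\mu\,\|Z\|_F,\qquad\langle R,J(W)Z\rangle\ge\tfrac12\|R\|^2.$$
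With step size $1/(2M_0)$, it follows that
$$\|\widetilde W-W^*\|_F^2\le\|Z\|_F^2-\frac{\|R\|^2}{2M_0}+\frac{\|R\|^2}{4M_0}\le\Big(1-\frac\mu{9M_0}\Big)\|Z\|_F^2.\qquad∎$$
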